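# Minimax rates for the volume and perimeter of a support under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ terms of a strictly stationary sequence in $\mathbb R^d$, $d\ge2$. The support $S$ of its marginal density satisfies inside and outside rolling ball conditions. The density is at least $f_0\,d(x,\partial S)^\alpha$ on $S$, with no upper bound or smoothness assumption. Put $\kappa=(d+1)/2+\alpha$. When this class is nondegenerate, we determine the minimax rate for the volume and for the perimeter of $S$, logarithms included.

The rate is $n^{-1/\kappa}$ under exponential strong mixing or exponential θ-weak dependence. It is $(n\ln n)^{-b/(b\kappa+1+\alpha)}$ for strong mixing coefficients $O(q^{-b})$, for every $b>0$. This is polynomially faster than any rate for $S$ in Hausdorff distance. Under θ-weak dependence the second rate holds for $b>\max(4,d+1)/(2d-2)$. If $\alpha=0$ or $d\le3$, it fails by a power of $n$ below this threshold.

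*Keywords:* set estimation, minimax lower bound, strong mixing, weak dependence, Steiner formula.

## 1. Introduction

The area of an animal's home range and the length of its border are estimated from tracking data, in which successive positions are dependent. In statistical terms, one observes a stretch $\mathbb X_n=\{X_1,\dots,X_n\}$ of a stationary process. The targets are the volume and the perimeter of the support $S$ of its marginal density.

A standard estimator of $S$ is the $R$-convex hull $C_R(\mathbb X_n)$, the complement of the union of the open balls of radius $R$ that miss the sample. For independent data its Hausdorff error is studied in [13] and its perimeter in [1]. For independent uniform data, the minimax rate for the volume is $n^{-(d+3)/(2d+2)}$ [3]; see also [9]. For dependent data, the Hausdorff distance between the sample and $S$ is studied in [10].

The closest work is that of Aaron, Doukhan and Reboul [2], whose model we adopt. They give a single almost sure rate for the Hausdorff error, the volume and the perimeter of the hull. It is $(\ln^2n/n)^{1/\kappa}$ when the dependence coefficients decay exponentially. For strong mixing coefficients $O(q^{-b})$ with $b>1$ it is, up to logarithms,
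$$n^{-(b-1)/((b+1)\kappa+d)}.$$
Under θ-weak dependence they need $b>2$, and $b/2$ replaces $b$. They leave the minimax question open.

We answer it for the volume and the perimeter in all these cases. We know of no earlier minimax bound for these functionals under dependence. For example, take $d=2$, $\alpha=0$ and $b=3$. The exponents of [2] are $1/4$ under strong mixing and $2/23$ under θ-weak dependence. The minimax exponent is $6/11$ in both cases, while no estimator of the set has a Hausdorff exponent above $1/2$.

We use several known ideas. Fitting the Steiner polynomial to the volumes of parallel sets of the sample comes from [5, 4]. Chebyshev polynomials and moment matching come from the work of Wu and Yang on discrete support size [15]; see also [11], and [12] for the missing mass of Markov chains. Perturbing a ball in many small places is classical, as in [3]. What we add is a control of hitting probabilities on average along the boundary, valid for slowly decaying coefficients, and dependent processes showing that the resulting rates are optimal.

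Section 2 gives the framework and two key inequalities. Section 3 states the results and defines the estimator. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. General framework

### 2.1. Notation

We write $|E|_d$ for volume, $|\partial E|_{d-1}$ for perimeter, $B(x,r)$ for a closed ball, $E\oplus rB=\{x:d(x,E)\le r\}$ and $d_H$ for the Hausdorff distance. Positive constants $c,C$ may change from line to line. They depend only on the parameters of the classes below, as do the constants in $\gtrsim$ and $\asymp$. The sample size is always large enough.

### 2.2. Dependence conditions

Let $\mathbf X=(X_j)_{j\in\mathbb Z}$ be strictly stationary and $\mathcal F_0=\sigma(X_j,j\le0)$. Its strong mixing coefficient is
$$\alpha_{\mathbf X}(q)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\mathcal F_0,\ E'\in\sigma(X_j,j\ge q)\}.$$
Its θ-coefficient [6] is the least number $\theta_{\mathbf X}(q)$ such that
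$$|\operatorname{cov}(W,F)|\le v\operatorname{Lip}(F)\,\theta_{\mathbf X}(q)$$
for every $\mathcal F_0$-measurable $W$ with $|W|\le1$ and every $F=F(X_{i_1},\dots,X_{i_v})$ with $i_1,\dots,i_v\ge q$. Here $\operatorname{Lip}$ refers to the metric $\sum_l\|x_l-y_l\|$. For such $F$,
$$\|\mathbb E(F|\mathcal F_0)-\mathbb EF\|_1\le\min\{4\|F\|_\infty\alpha_{\mathbf X}(q),\ v\operatorname{Lip}(F)\theta_{\mathbf X}(q)\}.\tag{1}$$
By McShane extension, it suffices to compute $\operatorname{Lip}(F)$ on $S^v$.

We consider two conditions, each required for all $q\ge1$:

- **(A)** $\alpha_{\mathbf X}(q)\le a(q)$;
- **(T)** $\theta_{\mathbf X}(q)\le a(q)$.

The decay is *exponential*, $a(q)=a_0e^{-bq}$, or *polynomial*, $a(q)=a_0q^{-b}$, with $a_0,b>0$.

### 2.3. Two key results under dependence

The first is a Bonferroni inequality with one term per pair of dyadic intervals, instead of one per pair of indices. This is what removes summability conditions on the coefficients.

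Let $J$ be a power of two. For $j\in\{1,2,4,\dots,J\}$, let $\mathcal W_j$ be the set of pairs $(I,I')$ of intervals of the form $\{lj+1,\dots,(l+1)j\}\subset\{1,\dots,J\}$ with $j\le\min I'-\max I\le6j$. Then $\#\mathcal W_j\le6J/j$.

**Proposition 1.** *Let $g_1,\dots,g_J\in[0,1]$ and $h_I=1-\prod_{i\in I}(1-g_i)$. Then*
$$h_{\{1,\dots,J\}}\ge\sum_ig_i-\sum_j\sum_{(I,I')\in\mathcal W_j}h_Ih_{I'}.$$

The second handles many places on the boundary at once.

**Proposition 2.** *Let $\psi_l=\psi_l(X_{i_1},\dots,X_{i_v})$, with $i_1,\dots,i_v\ge q$, be finitely many bounded functions. Let $W_l$ be $\mathcal F_0$-measurable with $\sum_lW_l^2\le M$.*

1. *If $\sum_l\psi_l^2\le M'$, then $|\sum_l\operatorname{cov}(W_l,\psi_l)|\le C\sqrt{MM'}\,\alpha_{\mathbf X}(q)$.*
2. *If $\sum_l\pm\psi_l$ is $\Lambda$-Lipschitz on $S^v$ for all choices of signs, then $|\sum_l\operatorname{cov}(W_l,\psi_l)|\le C\sqrt M\,v\Lambda\,\theta_{\mathbf X}(q)$.*

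Part 1 is the covariance inequality of Dehling and Philipp [7] for bounded Hilbert-valued variables, and $C$ is an absolute constant.

## 3. Volume and perimeter estimation

### 3.1. Distributional background

Fix $d\ge2$, $\alpha\ge0$ and $R_{\rm in},R_{\rm out},f_0>0$. As in [2], $\mathcal M$ is the class of densities $f$ with compact support $S$ such that:

- every point of $\partial S$ lies on the boundary of a ball of radius $R_{\rm in}$ contained in $S$, and of an open ball of radius $R_{\rm out}$ disjoint from $S$;
- $f(x)\ge f_0\,d(x,\partial S)^\alpha$ on $S$.

We assume throughout that
$$f_0\int_{B(0,R_{\rm in})}(R_{\rm in}-\|x\|)^\alpha dx<1.\tag{2}$$
Otherwise $\mathcal M$ is empty or contains only translates of one density.

Let $T(S)$ be either $|S|_d$ or $|\partial S|_{d-1}$, and set
$$\mathcal R_n=\inf_{\widehat T}\sup_{\mathbf X}\mathbb E\,|\widehat T(X_1,\dots,X_n)-T(S)|.$$
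The supremum is over stationary processes with marginal density in $\mathcal M$ that satisfy the condition under consideration, (A) or (T). Put
$$\kappa=\frac{d+1}2+\alpha,\qquad b^*=\frac{\max(4,d+1)}{2(d-1)},\qquad b_*=\frac{\max(4,d+1-2\alpha)}{2(d-1)}.$$

### 3.2. Main theoretical results

**Theorem 1.** *Assume (2). For both the volume and the perimeter, $\mathcal R_n\asymp\varepsilon_n$ in the following cases.*

- *For exponential decay, under (A) or (T),*
$$\varepsilon_n=n^{-1/\kappa}.$$
- *For polynomial decay, under (A) with any $b>0$ or under (T) with $b>b^*$,*
$$\varepsilon_n=(n\ln n)^{-b/(b\kappa+1+\alpha)}.$$

Since $b^*\le2$, this covers the whole range considered in [2]. The next result shows that some restriction on $b$ is needed under (T).

**Theorem 2.** *Assume (2), and (T) with polynomial decay and $0<b<b_*$. For both the volume and the perimeter,*
$$\mathcal R_n\gtrsim(n\ln n)^{-1/E},\qquad E=\kappa+\frac{1+\alpha}b+\frac{d-1}2\Big(\frac{b_*}b-1\Big).$$
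*This is polynomially slower than the rate under (A).*

If $\alpha=0$ or $d\le3$, then $b_*=b^*$ and the threshold is sharp. It equals $2$ in the plane and $1$ in dimension three.

For comparison, we record two simple consequences of the same construction.

**Proposition 3.** *Assume (2), and (A) or (T).*

1. *For every $R>0$, the worst-case mean absolute error of $|C_R(\mathbb X_n)|_d$ is $\gtrsim(\ln n/n)^{1/\kappa}$ for exponential decay, and $\gtrsim n^{-b/(b\kappa+1+\alpha)}$ for polynomial decay.*
2. *For polynomial decay, $\inf_{\widehat S}\sup_{\mathbf X}\mathbb E\,d_H(\widehat S,S)\gtrsim n^{-b/(b\kappa+\kappa)}$.*

So the volume of the hull never attains the rates of Theorem 1. Moreover $\kappa>1+\alpha$, so under polynomial decay those rates cannot be obtained by first bounding a Hausdorff error, as is done in [2].

**Remark 1.** The lower bounds in Theorems 1 and 2 hold in probability and use only smooth convex supports. The densities used for Theorem 1 are uniformly bounded if $\alpha>0$, and are $O(\ln^2n)$ if $\alpha=0$. Those used for Theorem 2 have maxima growing like a power of $n$.

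**Remark 2.** The estimator below has error at most $C\varepsilon_n$ with probability $1-O(n^{-c})$. Computing it on the first $2^{\lfloor\log_2n\rfloor}$ observations therefore gives the same rate almost surely, by the Borel–Cantelli lemma.

### 3.3. The estimator

Write $\varepsilon=\varepsilon_n$ and $\ell=\ln(1/\varepsilon)$. Set $L=\lceil\varepsilon^{-(1+\alpha)/b}\rceil$ for polynomial decay and $L=\lceil(1+\alpha)\ell/b\rceil$ for exponential decay. Keep the observations $Y_j=X_{jL}$ for $j\le n'=\lfloor n/L\rfloor$. Then
$$n'\asymp\varepsilon^{-\kappa}/\ell,\qquad\text{and the coefficient of }\mathbf Y\text{ at lag }q\text{ is at most }a_0\,\varepsilon^{1+\alpha}q^{-b}.\tag{3}$$
For exponential decay, (3) holds with $b$ replaced by $3$. We make this replacement in the proof of the upper bound, which uses only (3).

Choose a small $\delta>0$ and then a small $c_*>0$, both depending only on the class. Put
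$$m=\lceil c_*\ell\rceil,\qquad k=5m,\qquad K=\lceil\varepsilon^{-\delta}\rceil,\qquad J=\lfloor n'/(2kK)\rfloor.$$
Form the blocks $I_s=\{2(s-1)J+1,\dots,(2s-1)J\}$ for $s\le kK$, and let $\mathbb Y_i$ be the set of observations in the first $iK$ blocks. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, define
$$P(z)=z\Big(\frac{1-\mathsf T_m(2z-1)}{2m^2(1-z)}\Big)^5=\sum_{i=1}^k\beta_iz^i,\qquad\widehat V(r)=\sum_{i=1}^k\beta_i\,|\mathbb Y_i\oplus rB|_d.$$

The set $S$ has reach at least $R_{\rm out}$ and a $C^{1,1}$ boundary (see Appendix A). By the Steiner formula [8, Theorem 5.6], $V(r)=|S\oplus rB|_d$ is a polynomial of degree at most $d$ on $[0,R_{\rm out})$. Its constant coefficient is $|S|_d$ and its linear coefficient is $|\partial S|_{d-1}$.

We interpolate $\widehat V$ at $d+1$ fixed radii in $[R_{\rm out}/4,R_{\rm out}/2]$ and read off these two coefficients. It thus suffices to prove $\mathbb E|\widehat V(r)-V(r)|\le C\varepsilon$ for each such radius.

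### 3.4. Main arguments

The boundary layer of depth $\varepsilon$ consists of about $\varepsilon^{-(d-1)/2}$ cells. At the smallest allowed density, each has mass of order $\varepsilon^\kappa$. To change the volume by $\varepsilon$, a fixed fraction of the cells must be hidden. Their total mass is $\varepsilon^{1+\alpha}$, so visits to them can last a time $L$ with $a(L)\asymp\varepsilon^{1+\alpha}$. Extrapolating in time with $P$ gains a factor $\ln n$, and moment matching shows that no more can be gained. The rate therefore solves $(n\ln n/L)\,\varepsilon^\kappa\asymp1$.

Under (T) there is a second way to hide a cell: move its points inward by a distance of order $\varepsilon$. If the cells switch independently, their effects on a Lipschitz function partly cancel. This gives Theorem 2.

## 4. Detailed proofs

### 4.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Both sides are affine in each $g_i$, so we may assume $g_i\in\{0,1\}$. Let $G=\{i:g_i=1\}$. The empty case is trivial.

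Take consecutive elements $i<i'$ of $G$. Choose $j=1$ if $i'-i\le2$, and otherwise choose $j$ with $3j\le i'-i<6j$. The dyadic intervals of length $j$ containing $i$ and $i'$ form a pair in $\mathcal W_j$ with $h_Ih_{I'}=1$. A pair $(I,I')$ arises at most once, since $i$ must be the last element of $G$ in $I$. Hence the double sum is at least $\#G-1$. ∎

*Proof of Proposition 2, part 2.* Put $e_l=\mathbb E(\psi_l|\mathcal F_0)-\mathbb E\psi_l$. The sum of covariances is $\mathbb E\sum_lW_le_l$, whose absolute value is at most $\sqrt M\,\mathbb E(\sum_le_l^2)^{1/2}$. By Khintchine's inequality, $(\sum_le_l^2)^{1/2}$ is at most $C$ times the average of $|\sum_l\pm e_l|$ over all signs. Apply (1) for each choice of signs. ∎

### 4.2. Preliminary results on the boundary layer

Fix $r\in[R_{\rm out}/4,R_{\rm out}/2]$ and set
$$U=S\oplus rB,\qquad\tau(x)=r-d(x,S),\qquad\Lambda_t=\{x\in U:\tau(x)\le2t\},\qquad N_t=t^{-(d-1)/2}.$$
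The following lemma is proved in Appendix A.

**Lemma 1.** *Uniformly over $\mathcal M$:*

1. *$|U|_d\le C$.*
2. *There is $c_0>0$ such that $\mathbb P(X_0\in B(x,r-t/2))\ge p_t:=c_0t^\kappa$ whenever $\tau(x)\ge t>0$.*
3. *For $t\le r/4$, the layer $\Lambda_t$ splits into at most $CN_t$ cells of volume at most $Ct^{(d+1)/2}$. Each cell has its own marker $z\in\partial S$, and $S\cap B(x,r)\subset B(z,C\sqrt t)$ for all $x$ in the cell. A ball of radius $\rho\ge\sqrt t$ contains at most $CN_t\rho^{d-1}$ markers.*

A *$t$-family* is a measurable family $(g_x)_{x\in D}$, $D\subset\Lambda_t$, of functions $\mathbb R^d\to[0,1]$ such that $g_x$ vanishes outside $B(x,r)$ and $\operatorname{Lip}(g_x)\le t^{-1-\delta}$. We write
$$h_I(x)=1-\prod_{j\in I}(1-g_x(Y_j)).$$
Suppose that $\Gamma\subset D$ has at most one point in each cell. By Lemma 1, each $y\in S$ lies in at most $C$ balls $B(x,r)$ with $x\in\Gamma$. Hence
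$$\sum_{x\in\Gamma}h_I(x)\le C\,\#I,\qquad\operatorname{Lip}\Big(\sum_{x\in\Gamma}\pm h_I(x)\Big)\le Ct^{-1-\delta}\ \text{ on }S^{\#I}.\tag{4}$$
In case (T) we use the following consequences of $b>b^*$:
$$b>\frac12+\frac1{d-1},\qquad\frac{(d-1)b}2>1+\frac{(d-3)_+}4,\qquad b\kappa>\frac{d+3}4.\tag{5}$$

**Lemma 2.** *Let $b>0$ in case (A) and $b>b^*$ in case (T). For $\delta$ small enough there is $t_0>0$ such that the following holds for $t\le t_0$. Let $\mathbf Y$ be stationary, with marginal density in $\mathcal M$ and coefficients at most $\omega t^{1+\alpha}q^{-b}$. Let $(g_x)_{x\in D}$ be a $t$-family with $\mathbb Eg_x(Y_0)=p_t$. Then for $1\le J\le1/p_t$,*
$$\big|\{x\in D:\mathbb Eh_{\{1,\dots,J\}}(x)<cJp_t\}\big|_d\le Ct\,\omega^{1/(1+b)}.$$

*Proof.* Write $p=p_t$ and $N=N_t$. Replace $J$ by the largest power of two not exceeding $\max(1,c_1J)$, where $c_1$ is a small constant. This only affects $c$, and the case $J=1$ is trivial. So assume that $J$ is a power of two and $Jp\le c_1$.

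Suppose that the set where $\mathbb Eh_{\{1,\dots,J\}}(x)<Jp/2$ meets $\phi N$ cells, with $0<\phi\le C$. Its volume is at most $C\phi t$. It therefore suffices to reach a contradiction when $\phi^{1+b}\ge C_1\omega$, with $C_1$ large.

Choose one point of this set in each of these cells, and call the resulting set $\Gamma$. Put $\mu=p\,\#\Gamma=c_0\phi t^{1+\alpha}$ and
$$O_j=\frac1{j\mu}\max_{(I,I')\in\mathcal W_j}\sum_{x\in\Gamma}\mathbb E\,h_I(x)h_{I'}(x).$$
Proposition 1 gives
$$\sum_{x\in\Gamma}\mathbb Eh_{\{1,\dots,J\}}(x)\ge J\mu\Big(1-6\sum_jO_j\Big).$$
So $\sum_jO_j\le1/12$ is the contradiction we want.

*Case (A).* We have $\mathbb Eh_I(x)\le jp$. By (4) and Proposition 2,
$$O_j\le jp+C(\omega/\phi)j^{-b}.$$
The sum over dyadic $j$ is at most $2c_1+C/C_1$, which is small enough.

*Case (T), short lags.* Fix small constants $\gamma,c_2>0$. Consider first the $j$ with $j^{1+\gamma}\le c_2\phi N$, and define $\rho\ge\sqrt t$ by $\rho^{d-1}=c_2\phi j^{-1-\gamma}$.

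Tile $\mathbb R^d$ by cubes $Q$ of side $\rho$. Let $\Gamma_Q$ consist of the points of $\Gamma$ whose marker lies in $Q$. Let $\chi_Q:\mathbb R^d\to[0,1]$ be $1/\rho$-Lipschitz, equal to $1$ within distance $C\rho$ of $Q$, and equal to $0$ beyond distance $(C+1)\rho$. For nonempty $\Gamma_Q$ put
$$W_Q=\max_{x\in\Gamma_Q}h_I(x),\qquad\psi_Q=\sum_{i\in I'}\chi_Q(Y_i).$$
Lemma 1 gives $\sum_{x\in\Gamma_Q}h_I(x)h_{I'}(x)\le CW_Q\psi_Q$. Moreover,
$$\mathbb EW_Q\le CjpN\rho^{d-1},\qquad\sum_Q\psi_Q\le Cj,\qquad\sum_QW_Q^2\le Cj,$$
and every signed sum of the $\psi_Q$ is $C/\rho$-Lipschitz. Proposition 2 yields
$$O_j\le C\frac{j\rho^{d-1}}\phi+C\frac{\omega j^{1/2-b}}{\phi\rho}=Cc_2j^{-\gamma}+Cc_2^{-\frac1{d-1}}\,\omega\,\phi^{-\frac d{d-1}}\,j^{\frac12+\frac{1+\gamma}{d-1}-b}.$$
By (5), the last exponent is negative for small $\gamma$, and $d/(d-1)\le1+b$. These $j$ therefore contribute at most $1/24$ if $c_2$ is small and then $C_1$ is large.

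*Case (T), long lags.* The remaining $j$ satisfy $j\ge j_0:=c\phi N^{1-\gamma}$. Put $Z=\sum_{x\in\Gamma}h_I(x)$ and $M=t^{-\gamma}\max(1,j\mu)$. Markov's inequality gives $\mathbb P(Z>M)\le t^\gamma$. We have
$$\sum_{x\in\Gamma}h_I(x)h_{I'}(x)\le\sum_{x\in\Gamma}\mathbf 1_{\{Z\le M\}}h_I(x)\,h_{I'}(x)+\mathbf 1_{\{Z>M\}}\sum_{x\in\Gamma}h_{I'}(x).$$
Apply Proposition 2 to the first term and (1) to the second, using (4). This gives
$$O_j\le jp+t^\gamma+C\sqrt M\,t^{-1-\delta}j^{-b}\,\omega/\phi.$$
Since $b>1/2$, the last term decreases with $j$. Also $j_0\mu\le CNt=Ct^{-(d-3)/2}$. The last term is therefore at most
$$C\,\omega\,\phi^{-1-b}\,t^{\,(1-\gamma)\frac{(d-1)b}2-1-\frac{(d-3)_+}4-\frac\gamma2-\delta}.$$
By (5), this power of $t$ is positive for small $\gamma$ and $\delta$. There are $O(\ln(1/t))$ dyadic values of $j$. Their total contribution is at most $1/24$ when $c_1$ and $t_0$ are small. ∎

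### 4.3. Proof of Theorem 1: upper bound

Call a quantity *negligible* if it is $O(\varepsilon^{1+c})$ for an exponent $c>0$ that does not depend on $c_*$. Multiplying by a power of $\ell$ preserves this property. We take $t_0\le r/4$ with $t_0^\delta\le1/2$. By (3),
$$\varepsilon^{-\kappa+2\delta}\le J\le\varepsilon^{-\kappa+\delta}.$$

Put $\delta_1=\delta/(4\kappa+4)$ and $\eta=\varepsilon^{1+\delta_1}$. Define
$$w_x(y)=\min\{1,(r-\|x-y\|)_+/\eta\},\qquad H_i(x)=\prod_{j\in I_1\cup\dots\cup I_{iK}}(1-w_x(Y_j)).$$
Then $H_i$ lies between the indicators of the complements of $\mathbb Y_i\oplus rB$ and $\mathbb Y_i\oplus(r-\eta)B$. Shrinking each Voronoi cell about its site shows that
$$|\mathbb Y_i\oplus(r-\eta)B|_d\ge(1-\eta/r)^d\,|\mathbb Y_i\oplus rB|_d.$$
Consequently
$$\Big|V(r)-|\mathbb Y_i\oplus rB|_d-\int_UH_i\Big|\le C\eta,\tag{6}$$
which is negligible.

**Step 1: decoupling the blocks.** Let $\mathcal G_s=\sigma(Y_j,\,j\le(2s-1)J)$. Take a $t$-family with $\varepsilon\le t\le t_0$, and translates $I'_s=I'_1+2(s-1)J\subset I_s$ with $\#I_1'\le1/p_t$. Put
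$$h_s=h_{I'_s},\qquad u=\mathbb Eh_s,\qquad e_s=\mathbb E(h_s|\mathcal G_{s-1})-u.$$
We claim that, for small $\delta$,
$$kK\int_D\mathbb E|e_s(x)|\,dx\quad\text{is negligible.}\tag{7}$$

In case (A), the integral is at most $C\varepsilon^{1+\alpha}J^{-b}$ by (1).

In case (T), choose any one point of $D$ in each cell that meets $D$. Apply Proposition 2 to these points with $W_x=\operatorname{sign}e_s(x)$ and $M=CN_t$. Taking the supremum over the choices bounds the integral by
$$Ct^{(d+1)/2}\sqrt{N_t}\;p_t^{-1}t^{-1-\delta}\,\varepsilon^{1+\alpha}J^{-b}\le C\varepsilon^{1-(d+3)/4-\delta}J^{-b}.$$
The last inequality in (5) now gives (7).

For $K'\le kK$ we shall use the telescoping identity
$$\prod_{s\le K'}(1-h_s)-(1-u)^{K'}=-\sum_{s\le K'}W_s\,(h_s-u),\qquad W_s=(1-u)^{K'-s}\prod_{s'<s}(1-h_{s'}).\tag{8}$$
Here $W_s\in[0,1]$ is $\mathcal G_{s-1}$-measurable.

**Step 2: hitting probabilities at each depth.** Let $t$ range over the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $t_0$. Let $t_1$ be the largest of them not exceeding $\varepsilon^{1-\delta_1}$.

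Define $w^t_x$ as $w_x$, with $\eta$ replaced by $\max(\eta,t^{1+\delta})\le t/2$. Then $w_x^t\le w_x$, with equality for $t\le t_1$. Set
$$D_t=\{x\in\Lambda_t:\mathbb Ew^t_x(Y_0)\ge p_t\},\qquad g_x=\frac{p_t\,w^t_x}{\mathbb Ew^t_x(Y_0)}\le w_x\quad(x\in D_t).$$
This is a $t$-family, and $D_t\supset\{t\le\tau\le2t\}$ by Lemma 1.

Let $I'_1\subset I_1$ be an arithmetic progression with step $\sigma=\lceil(t/\varepsilon)^{5/4}\rceil$ and $\min(\lceil J/\sigma\rceil,\lfloor1/p_t\rfloor)$ terms. By (3), Lemma 2 applies to $(Y_{\sigma j})_j$ with $\omega=a_0(\varepsilon/t)^{1+5b/4}$. Since $\kappa\ge3/2$, we obtain sets $E_t$ such that
$$|E_t|_d\le C\varepsilon(\varepsilon/t)^{b/(4+4b)},\qquad\mathbb Eh_{I_1'}\ge c\min\{1,J\varepsilon^\kappa(t/\varepsilon)^{1/4}\}\ \text{ on }D_t\setminus E_t.\tag{9}$$

**Step 3: points that are covered.** Put $A=\Lambda_{t_1}\setminus D_{t_1}$. We show that $\mathbb E\int_{U\setminus A}H_i$ is negligible. We have $H_i\le H_1$ and
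$$U\setminus A\subset\{\tau\ge t_0\}\cup\bigcup_{t\ge t_1}D_t.$$

For $t\ge t_1$, the volume of $E_t$ is negligible. On $D_t\setminus E_t$, (9) shows that $K\,\mathbb Eh_{I_1'}$ exceeds a positive power of $1/\varepsilon$, because $KJ\varepsilon^\kappa\gtrsim\ell^{-2}$. Taking expectations in (8) and using (7) shows that $\mathbb E\int_{D_t}H_1$ is negligible. There are $O(\ell)$ values of $t$.

If $\tau(x)\ge t_0$, use one observation per block and the function $\min\{1,2(r-\|x-y\|)_+/t_0\}\le w_x(y)$. Its mean is at least $p_{t_0}$ and its Lipschitz constant is bounded. By (8) and (1),
$$\mathbb EH_1(x)\le(1-p_{t_0})^K+CK\varepsilon^{1+\alpha}J^{-b},$$
which is negligible too.

**Step 4: concentration on $A$.** The functions $(w_x)_{x\in A}$ form a $t_1$-family, and $J\le1/p_{t_1}$. Apply Step 1 to this family with $I'_s=I_s$ and $K'=iK$. From now on, $u$ and $h_s$ refer to this family.

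Put $G_s=\int_AW_sh_s$. By (7) and (8), up to an error that is negligible in $L^1$,
$$\int_AH_i-\int_A(1-u)^{iK}=-\sum_{s\le iK}\big(G_s-\mathbb E(G_s|\mathcal G_{s-1})\big).\tag{10}$$

Let $\zeta(y)=\int_Aw_x(y)\,dx$ and $\nu=t_1^{(d+1)/2}$, so that $\nu\le\varepsilon^{(d+1)/2-\delta/4}$. By Lemma 1, on $S$ we have $\zeta\le C\nu$ and $\operatorname{Lip}(\zeta)\le C\nu/\eta$. Also
$$0\le G_s\le Z_s:=\sum_{j\in I_s}\zeta(Y_j).$$
On $A$ we have $\mathbb Ew_x(Y_0)<p_{t_1}$. Hence $z=\mathbb EZ_s$ satisfies
$$kKz\le Cn't_1^{\kappa+1}\le C\varepsilon^{1-\delta/4}.$$
Write $G_s=\min(G_s,z)+(G_s-z)_+$, and use the orthogonality of martingale differences for the first part. The $L^1$ norm of the right side of (10) is at most
$$\sqrt{kK}\,z+2kK\,\mathbb E|Z_1-z|.$$
The first term is $O(\varepsilon^{1+\delta/4})$.

For the second, let $J_1=\lceil\varepsilon^{3\delta-(d-1)/2}\rceil$. Center each $\zeta(Y_j)$ by its conditional expectation given $(Y_l)_{l\le j-J_1}$. In each residue class modulo $J_1$, the centered terms are martingale differences. Their total therefore has $L^1$ norm at most
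$$\big(J_1J\,\mathbb E\zeta(Y_0)^2\big)^{1/2}\le C\sqrt{J_1\nu z}.$$
The conditional expectations are controlled by (1). Altogether,
$$kK\,\mathbb E|Z_1-z|\le C\sqrt\ell\,\varepsilon^{1+3\delta/4}+C\varepsilon^{1-\delta/4}J_1^{-b}\times\begin{cases}1&\text{in case (A)},\\1/\eta&\text{in case (T)}.\end{cases}$$
This is negligible for small $\delta$. In case (T) we use $(d-1)b/2>1$.

Combining Steps 3 and 4 with (6), we get, uniformly in $i\le k$,
$$\mathbb E\Big|V(r)-|\mathbb Y_i\oplus rB|_d-\int_A(1-u)^{iK}\Big|\le C\varepsilon^{1+c}.\tag{11}$$

**Step 5: extrapolation.** For $2z-1=\cos\varphi$, the fraction in the definition of $P$ equals
$$\frac{\sin^2(m\varphi/2)}{m^2\sin^2(\varphi/2)}.$$
Thus $\sum_i\beta_i=P(1)=1$, and on $[0,1)$,
$$0\le P(z)\le\min\{1,\ z\,(m^2(1-z))^{-5}\}.$$
A polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ has $\sum_i|\beta_i|\le C^k$, with $C$ absolute. For small $c_*$, (11) therefore gives
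$$V(r)-\widehat V(r)=\int_AP\big((1-u)^K\big)+\Delta,\qquad\mathbb E|\Delta|\le C\varepsilon^{1+c/2}.\tag{12}$$

Since $e^{-y}(1-e^{-y})^{-5}\le Cy^{-5}$, the integrand is at most $\min\{1,C(m^2Ku)^{-5}\}$. By (3), $m^2KJ\varepsilon^\kappa\ge c$. For $t\le t_1$, (9) then gives
$$m^2Ku\ge c(t/\varepsilon)^{1/4}\quad\text{on }(A\cap\{t\le\tau\le2t\})\setminus E_t.$$
Hence the integral in (12) is at most
$$|\Lambda_\varepsilon|_d+\sum_t\big(|E_t|_d+Ct(\varepsilon/t)^{5/4}\big)\le C\varepsilon.$$
This proves the upper bound. Remark 2 follows from Markov's inequality applied to $\Delta$. ∎

### 4.4. Proofs of the lower bounds

We use the following priors, constructed in Appendix B in the spirit of [15].

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every integer $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[1,D^2]$ with the same first $D$ moments, with mean at most $C_0$, and with $\nu_0\{0\}\ge1/C_0$ and $\nu_1\{0\}=0$.*

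**The supports.** By (2), we can choose $R_{\rm in}<\rho<\rho'$, $\vartheta\in(0,1/2)$ and a bounded density $g_0$ on $S_0=B(0,\rho)$ such that
$$(1-\vartheta)g_0(x)\ge f_0(\rho'-\|x\|)^\alpha\quad\text{on }S_0.$$

For small $\epsilon>0$, take $N\asymp\epsilon^{-(d-1)/2}$ unit vectors $u_i$ at mutual distances at least $3\sqrt\epsilon$. Fix a smooth $\Phi:[0,\infty)\to[0,1]$ with $\Phi(0)=1$ and $\Phi=0$ on $[1,\infty)$. For $\lambda\in(\{0\}\cup[1,D^2])^N$, let $S_\lambda$ be the body with radial function
$$\varrho(u)=\rho+c_3\,\epsilon\sum_{i:\lambda_i>0}\Phi(\|u-u_i\|^2/\epsilon).$$
The perturbation has $C^2$ norm $O(c_3)$. For a small constant $c_3\le1$, the body $S_\lambda$ is therefore convex with principal curvatures at most $1/R_{\rm in}$. It satisfies the outside rolling condition by convexity, and the inside one by Blaschke's rolling theorem (see [14]).

The *bump* $A_i$ is the set added to $S_0$ by the $i$th term. The bumps are congruent and $|A_i|_d\asymp\epsilon^{(d+1)/2}$. The perimeter of $S_\lambda$ is the integral over the unit sphere of $\varrho^{d-2}(\varrho^2+\|\nabla\varrho\|^2)^{1/2}\ge\varrho^{d-1}$. Thus, for both functionals,
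$$T(S_\lambda)=T(S_0)+\Delta_T\,\#\{i:\lambda_i>0\},\qquad N\Delta_T\ge c\epsilon.\tag{13}$$

Put $p=f_0\epsilon^\alpha|A_1|_d\asymp\epsilon^\kappa$. A density carried by $S_\lambda$ belongs to $\mathcal M$ as soon as:

- it is at least $(1-\vartheta)g_0$ on $S_0$;
- it is constant, with mass at least $p$, on each bump with $\lambda_i>0$.

**The triggers.** Fix an integer $L\le n$ and a small $\gamma>0$. Let $\xi_{i,s}$, for $i\le N$ and $s\in\mathbb Z$, be independent Bernoulli variables with mean $\lambda_i\gamma$. Bump $i$ is *open* at time $j$ if $\xi_{i,s}=1$ for some $s\in(j-L,j]$. When $\lambda_i\gamma L\le1$, this has probability
$$\pi_i\in[\lambda_i\gamma L/2,\ \lambda_i\gamma L].$$
We write $\pi=\sum_i\pi_i$.

Given the triggers, the $X_j$ will be independent, and the law of $X_j$ will be a fixed function of the set of bumps open at time $j$. This function does not involve $\lambda$. Such a process is stationary, and both its coefficients vanish for $q\ge L$.

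Let $\chi_i$ be the vector of triggers of bump $i$ at the times $2-L,\dots,0$. The $\chi_i$ are independent and $\mathbb P(\chi_i\ne0)\le\pi_i$. Given all triggers and observations up to time $0$, the law of $(X_j)_{j\ge1}$ depends only on $\chi=(\chi_i)$.

**Lemma 4.** *Let $D=\lceil2\ln n\rceil$ and $n^c\le N\le n$. Suppose that $n\gamma\ln n$ is at most a small absolute constant. Suppose also that the process has support $S_\lambda$ and belongs to the class whenever $\sum_i\lambda_i\le2C_0N$. Then every estimator satisfies*
$$\sup_{\mathbf X}\mathbb P\big(|\widehat T-T(S)|\ge c\epsilon\big)\ge\tfrac12-o(1).$$

*Proof.* Draw the $\lambda_i$ independently from $\nu_0$ or from $\nu_1$. The sample is a randomized function of the triggers at $M\le2n$ times, and this function does not depend on $\lambda$.

For one bump, the probability of each trigger pattern is a polynomial in $\lambda_i$. The absolute values of the coefficients of $\lambda_i^l$ sum, over all patterns, to $\binom Ml(2\gamma)^l$. The first $D$ moments of the priors agree. The two mixture laws for this bump are therefore at $L^1$ distance at most
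$$\sum_{l>D}\binom Ml(2\gamma D^2)^l\le\sum_{l>D}(4en\gamma D)^l\le e^{-D}.$$
So the two laws of the sample are at distance at most $Ne^{-D}\le1/n$.

Under both priors, $\sum_i\lambda_i\le2C_0N$ with probability $1-O(D^2/N)$, by Chebyshev's inequality. Under $\nu_1$ all bumps are present. Under $\nu_0$ at least $N/(2C_0)$ are absent, with probability tending to one. By (13), the values of $T$ are then separated by $c\epsilon$. An estimator more accurate than claimed would give a test between the two mixtures, contradicting the bound on their distance. ∎

**Proof of Theorem 1: lower bound.** Take $\gamma L=4p$. If exactly one bump is open at time $j$, draw $X_j$ uniformly on that bump. Otherwise draw $X_j$ from $g_0$.

If $\sum_i\lambda_i\le2C_0N$, then $\pi\le C\epsilon^{1+\alpha}\le\vartheta$. Each present bump has mass at least $\pi_i(1-\pi)\ge p$, so the marginal density is in $\mathcal M$.

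We have $\chi=0$ with probability at least $1-\pi$, and the support has bounded diameter. Hence
$$\max\{\alpha_{\mathbf X}(q),\theta_{\mathbf X}(q)\}\le C\pi\,\mathbf 1_{\{q<L\}}.\tag{14}$$

Take $L=\lfloor\varepsilon_n^{-(1+\alpha)/b}\rfloor$ for polynomial decay and $L=\lfloor(1+\alpha)\ln(1/\varepsilon_n)/b\rfloor$ for exponential decay. In both cases,
$$a(L)\ge a_0\varepsilon_n^{1+\alpha},\qquad n\ln n\,\varepsilon_n^\kappa/L\le C.$$
Let $\epsilon=c_4\varepsilon_n$ with $c_4$ small. Then (14) gives both (A) and (T), and $n\gamma\ln n\le Cc_4^\kappa$. Lemma 4 concludes the proof. ∎

**Proof of Theorem 2.** Take $\gamma L=2Np/\vartheta\asymp\epsilon^{1+\alpha}$. With probability $1-\vartheta$, draw $X_j$ from $g_0$. Otherwise choose $i$ uniformly in $\{1,\dots,N\}$ and $y$ uniformly in $A_i$, and set
$$X_j=\begin{cases}y&\text{if bump }i\text{ is open at time }j,\\y-2\epsilon u_i&\text{otherwise.}\end{cases}$$
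For small $\epsilon$, the point $y-2\epsilon u_i$ lies in $S_0$. Each present bump has mass $\vartheta\pi_i/N\ge p$, so the marginal density is in $\mathcal M$.

Let $F$ be a Lipschitz function of $v$ observations at positive times, and put $\Psi(\chi)=\mathbb E(F|\chi)$. Changing $\chi_i$ can move an observation only if that observation selected the index $i$, which has probability at most $1/N$. It then moves it by $2\epsilon$. So $\Psi$ changes by at most
$$\varkappa=2\epsilon\,v\operatorname{Lip}(F)/N.$$
Comparing with $\Psi(0)$ gives $\mathbb E|\Psi-\mathbb E\Psi|\le2\varkappa\pi$. The Efron–Stein inequality gives $\operatorname{var}\Psi\le\varkappa^2\pi$.

If $\sum_i\lambda_i\le2C_0N$, then $\pi\le CN\epsilon^{1+\alpha}$. For $q<L$ it follows that
$$\theta_{\mathbf X}(q)\le C\epsilon^{2+\alpha}\min\{1,(N\epsilon^{1+\alpha})^{-1/2}\}\le C\epsilon^{e},\qquad e=1+\alpha+\frac{(d-1)b_*}2.$$
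Note that $E=1+\alpha+e/b$. Put
$$\varepsilon'=(n\ln n)^{-1/E},\qquad L=\lfloor(\varepsilon')^{-e/b}\rfloor,\qquad\epsilon=c_4\varepsilon'.$$
Then $L\le n$. For small $c_4$, condition (T) holds and $n\gamma\ln n\le Cc_4^{1+\alpha}$. Lemma 4 applies. ∎

**Proof of Proposition 3.** We use the process from the lower bound of Theorem 1.

For part 1, take all $\lambda_i=1$. Choose $L$ and $\epsilon$ as there, with $\varepsilon_n$ replaced by the rate claimed in part 1. Then (A) and (T) hold and $2n\gamma\le1/2$. Each bump stays closed during the whole sample with probability at least $1/2$. The hull $C_R(\mathbb X_n)$ lies in the convex hull of the sample, hence in the convex body made of $S_0$ and the bumps that opened. The expected missing volume is at least $N|A_1|_d/2\ge c\epsilon$.

For part 2, compare $\lambda=0$ with $\lambda=(1,0,\dots,0)$. Take $L=\lfloor n^{1/(b+1)}\rfloor$ and $\epsilon^\kappa=c_4n^{-b/(b+1)}$. Now $\pi\le4p$, so (14) gives (A) and (T) for small $c_4$. The two laws of the sample are within $2n\gamma\le1/2$ in total variation, while the supports are at Hausdorff distance at least $c\epsilon$. ∎

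## 5. Conclusion and perspectives

For the volume and the perimeter, Theorem 1 shows exactly how far the dependent rates of [2] can be improved. The gain is a factor $(\ln n)^{2/\kappa}$ under exponential decay and a power of $n$ under polynomial decay.

Under (T) we have not determined the exact rate for $b\le b^*$. When $\alpha>0$ and $d\ge4$, we have only located the threshold in $[b_*,b^*]$. The estimator uses the parameters of the class, and we do not address adaptation to them. Level sets are not treated.

## Appendix A. Proof of Lemma 1

We use the standard consequences of the two rolling conditions [14, Theorem 1]. The boundary is a $C^{1,1}$ hypersurface, and its outer normal $\mathbf n$ is Lipschitz with constant $1/\min(R_{\rm in},R_{\rm out})$. In balls of a fixed small radius, $\partial S$ is a uniformly Lipschitz graph.

A point at distance $s\in(0,R_{\rm out})$ from $S$ has a unique nearest point $z$ and equals $z+s\mathbf n(z)$. Every point of $S$ lies in a ball of radius $R_{\rm in}$ contained in $S$.

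*Part 1.* Each such ball has probability at least $c$. A maximal disjoint family of them has at most $C$ members, and tripling their radii covers $S$. So $V\le C$ on $[0,R_{\rm out})$. The coefficients of the polynomial $V$ are then bounded, and in particular $|\partial S|_{d-1}\le C$.

*Part 2.* If $\tau(x)\ge t$, there is a ball $B(z',R_{\rm in})\subset S$ with $\|x-z'\|\le r-t+R_{\rm in}$. Put $t'=t\min\{1/4,R_{\rm in}/(2r)\}$. The balls $B(x,r-t/2)$ and $B(z',R_{\rm in}-t')$ have radii bounded below, and the sum of their radii exceeds the distance between their centers by at least $t/4$. Their intersection therefore has volume at least $ct^{(d+1)/2}$. On it, $f\ge f_0(t')^\alpha$.

*Part 3.* Take as markers a maximal $\sqrt t$-separated subset of $\partial S$, and partition $\partial S$ by nearest marker. A ball of radius $\rho$ centered on $\partial S$ contains boundary area at most $C\rho^{d-1}$, and at least $c\rho^{d-1}$ if $\rho$ is bounded. This gives both bounds on the number of markers.

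For a piece $\Sigma$ of the partition, define the cell
$$\{z+s\mathbf n(z):z\in\Sigma,\ r-2t\le s\le r\}.$$
It is a Lipschitz image of a product set, so its volume is at most $Ct^{(d+1)/2}$.

Finally, let $x=z+s\mathbf n(z)$ and $y\in S\cap B(x,r)$. The outside ball gives $\langle y-z,\mathbf n(z)\rangle\le\|y-z\|^2/(2R_{\rm out})$. Hence
$$r^2\ge\|y-x\|^2\ge s^2+(1-s/R_{\rm out})\|y-z\|^2,$$
and $\|y-z\|^2\le8rt$. ∎

## Appendix B. Proof of Lemma 3

Let $\mathcal X=\{2,3\}\cup\{j^2:0\le j\le D\}$. Define a signed measure on $\mathcal X$ by
$$\sigma(x)\ \propto\prod_{y\in\mathcal X\setminus\{x\}}(x-y)^{-1},\qquad\sigma(0)=1.$$
It is a multiple of a divided difference on $D+3$ nodes, so it annihilates polynomials of degree at most $D+1$. For $1\le j\le D$,
$$|\sigma(j^2)|=\frac{12\,(D!)^2}{(D-j)!\,(D+j)!\,|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$
For $x\in\{2,3\}$,
$$|\sigma(x)|=\frac6x\prod_{l=1}^D\frac{l^2}{|l^2-x|},$$
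which is bounded uniformly in $D$.

Thus $\sum_x(1+x)|\sigma(x)|\le C_0$ for an absolute constant $C_0$. The positive and negative parts of $\sigma$ have the same mass, which lies in $[1,C_0]$. Normalizing them gives $\nu_0$ and $\nu_1$. ∎
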